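# Robust Sparse Regression Distilled from a Single Least-Squares Fit: Minimax Limits for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized distillation computes a sparse regression from the fitted values of an initial estimator and inherits its response-replacement breakdown point. We determine how much robustness a second stage can add when the initial fit is least squares, which one outlier breaks. Covariates and errors are Gaussian, the coefficient vector is $s$-sparse in dimension $p\le n$, and $m\ge1$ responses are replaced adversarially. The second stage may be any function of the design and the fitted values. Its minimax prediction risk is finite exactly when $2s+2m\le p$. In fixed dimension the risk then has order $n^{-1/2+2m/(p-2s-2m+1)}$, so uniform consistency is possible exactly when $2s+6m\le p$. In growing dimension, put $L=\log(en/p)$ and suppose that the covariance is well conditioned, $(2s+2m)/p$ is bounded away from one from below, and $\max(L^2,mL)\le p$. In units of the noise level, the risk is then
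$$
\sqrt{\frac{s\log(ep/s)}{n}}+\frac{mL}{\sqrt{np}}
$$
up to constants. When $p$ is proportional to $n$, this is also the optimal rate for estimators that see every response.

## 1 Introduction

Distillation divides robust sparse regression into two tasks. An initial estimator deals with the outliers, and a second stage turns its fitted values into a sparse model. Shin and Park (2026, Corollary 1) prove that their second stage has a response-replacement breakdown point at least as large as that of the initial fit. In their simulations, distillation from least squares fails under contamination, and they conclude that an error in the initial fit is passed on. They also find that their robust initial fit collapses at $p/n=0.6$.

We ask how far the inheritance inequality can be improved by changing only the second stage. The natural test is the least-squares initial fit, for which the inequality guarantees nothing. If the responses are shifted by a sparse vector $\theta$, its fitted values are
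$$
\tilde y=X\beta+\sigma H\xi+H\theta,\qquad H=X(X^\top X)^{-1}X^\top .
$$
For dense $\beta$, the last term cannot be told from signal. For sparse $\beta$, it also disturbs the coefficients that should be zero, and these act as parity checks. We give matching upper and lower bounds on the accuracy that can be recovered in this way.

### 1.1 Related work

When all responses are observed, Gao (2020) obtains the minimax rate $\sqrt{s\log(ep/s)/n}+\epsilon$ for Gaussian sparse regression under Huber contamination. For adversarial responses, Dalalyan and Thompson (2019) and Thompson (2020) attain this rate up to logarithms by convex programming. Li and Neykov (2026) treat strong contamination with more general errors. These estimators all use the individual responses, which our second stage never sees.

Locating sparse errors from linear checks is the principle of Candès and Tao (2005), and our finiteness threshold is a dimension count of the kind used by Donoho and Elad (2003). Kasiviswanathan, Rudelson and Smith (2013) show, in a privacy setting, that released regression coefficients can reveal individual responses. Standard restricted-isometry bounds for the pair $(\beta,\theta)$ would give our problem a contamination term of order $\sqrt{m\log(en/m)/n}$. The optimal term is generally much smaller.

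We make three contributions. First, we find the exact exponent of the risk in fixed dimension. Second, we construct a second stage with contamination term $m\log(en/p)/\sqrt{np}$. In proportional dimension it reaches the full-data rate from the fitted values alone, with no logarithmic loss. Third, we prove a matching lower bound, including the logarithm. We know of no earlier minimax result for this observation scheme.

Section 2 defines the problem and the estimators. Section 3 gives the finite-sample and fixed-dimensional results, Section 4 treats growing dimension, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Distillation from a least-squares fit

### 2.1 Model and risk

Let $X\in\mathbb R^{n\times p}$ have full column rank, and let
$$
y=X\beta+\sigma\xi+\theta,\qquad \xi\sim N(0,I_n),\quad \|\beta\|_0\le s,\quad \|\theta\|_0\le m,
$$
where $1\le s\le p$, $\sigma>0$, and $\xi$ is independent of $X$. There is no intercept. A *distillation rule* is a measurable function $\hat\beta$ of $X$ and $\tilde y=Hy$.

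Conditional on $X$, the *risk* of a rule is the smallest $r\in[0,\infty]$ such that
$$
P\Big\{\sup_{\|\theta\|_0\le m}n^{-1/2}\|X(\hat\beta-\beta)\|>r\ \Big|\ X\Big\}\le0.1
\quad\text{whenever }\|\beta\|_0\le s .
$$
The contamination may therefore depend on the clean data. Write $R(X)$ for the infimum of the risk over distillation rules, and $R_{\rm full}(X)$ for the infimum over functions of $(X,y)$. Our lower bounds allow the rule to know $s$, $m$, $\sigma$ and the law of $X$.

Throughout,
$$
L=\log(en/p),\qquad S=s\log(ep/s).
$$
Let $X=UB$ be the QR decomposition, with $U^\top U=I_p$ and $B$ upper triangular with positive diagonal. Observing $\tilde y$ is equivalent to observing
$$
z=U^\top\tilde y=\mu+\sigma w+U^\top\theta,\qquad \mu=B\beta, \tag{1}
$$
where $w\sim N(0,I_p)$ is independent of $X$. The loss becomes $\|\hat\mu-\mu\|/\sqrt n$.

Put $\mathcal M_j=\{Bb:\|b\|_0\le j\}$. For $E\subseteq\{1,\dots,n\}$, let $V_E$ be the span of the rows of $U$ indexed by $E$, and let $P_E$ be the orthogonal projection onto it.

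### 2.2 The estimators

The simplest rule fits the signal and the outliers jointly:
$$
(\check\mu,\check\theta)\in\arg\min\big\{\|z-b-U^\top\vartheta\|:\ b\in\mathcal M_s,\ \|\vartheta\|_0\le m\big\}. \tag{2}
$$
It is rate optimal in fixed dimension. In growing dimension we use a version of it as a pilot.

> **Algorithm 1** (Distillation by shifted contrasts).
>
> **Input:** $X$, $\tilde y$ and $s$. Set $k=\lfloor c_1p/L\rfloor$, where $c_1$ is a small absolute constant.
>
> 1. Solve (2) with $\lfloor k/2\rfloor$ in place of $m$. Let $b_0$ be the fitted signal and $\tau$ the minimum value. If $\tau=0$, return $B^{-1}b_0$. Otherwise set $t=2^{\lceil\log_2\tau\rceil}$ and $\lambda=300t^2/k$.
> 2. Define
> $$\Phi(x)=\min_\vartheta\big\{\|x-U^\top\vartheta\|^2+\lambda\|\vartheta\|_0\big\},\qquad F_v(x)=\frac{\Phi(x+tv)-\Phi(x-tv)}{4t}.$$
> 3. In each of the $\binom p{2s}$ subspaces forming $\mathcal M_{2s}$, choose a $1/2$-net of the unit sphere with at most $5^{2s}$ points, using only $X$. Call their union $\mathcal N$.
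> 4. Let $\hat\mu$ minimize $\max_{v\in\mathcal N}|F_v(z-b)|$ over $b\in\mathcal M_s$ with $\|b-b_0\|\le6t$.
>
> **Output:** $\hat\beta=B^{-1}\hat\mu$.

The algorithm needs neither $m$ nor $\sigma$. The function $\Phi$ is a penalized mean-shift criterion (She and Owen, 2011), and Step 4 searches over sparse directions as in Gao (2020). The important feature is the wide difference quotient. One outlier changes $\Phi$ by at most $\lambda\asymp\sigma^2L$. Dividing by $t\asymp\sigma\sqrt p$ reduces its effect to order $\sigma L/\sqrt p$, while $F_v$ still responds almost linearly to a sparse signal.

### 2.3 Computation

Both rules involve combinatorial search. A polynomial-time alternative is a two-block form of iterative hard thresholding (Blumensath and Davies, 2009). Let $\mathcal H_j$ retain the $j$ entries of largest magnitude. Starting from zero, repeat
$$
r=\tilde y-X\hat\beta-H\hat\theta,\qquad
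\hat\beta\leftarrow\mathcal H_s(\hat\beta+X^\top r/n),\qquad
\hat\theta\leftarrow\mathcal H_m(\hat\theta+nr/p). \tag{3}
$$

## 3 Theoretical properties

### 3.1 Assumptions

**(A1)** The rows of $X$ are independent $N(0,\Sigma)$, with $\Sigma\succ0$ and $p\le n$.

Under (A1), $U$ is uniform among matrices with orthonormal columns and is independent of $B$. In particular, $V_E$ is a uniformly distributed subspace of dimension $|E|$ whenever $|E|\le p$.

**(A2)** The condition number of $\Sigma$ is at most $\kappa$.

We need (A2) only for the classical lower bound $\sqrt{S/n}$.

### 3.2 Finite-sample robustness

Define the separation between sparse signals and sparse contamination by
$$
\rho=\min\{\operatorname{dist}(v,V_E):\ v\in\mathcal M_{2s},\ \|v\|=1,\ |E|\le2m\}.
$$

**Proposition 1** (Deterministic bounds). *For every full-rank design, with $1/0=\infty$,*
$$
\frac{\sigma}{2\rho\sqrt n}\le R(X)\le\frac{7\sigma\sqrt p}{\rho\sqrt n}.
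$$
*The upper bound holds for rule (2).*

**Corollary 1** (Exact threshold). *Let $m\ge1$. If $2s+2m>p$, then $R(X)=\infty$ for every full-rank design. If $2s+2m\le p$ and (A1) holds, then almost surely $R(X)<\infty$, and rule (2) has response-replacement breakdown point greater than $m/n$ at every $y$.*

The breakdown point can thus rise from $1/n$ to about $(p-2s)/(2n)$, with error bounded uniformly over sparse signals. The gain requires giving up fidelity. A rule satisfying $\|\tilde y-X\hat\beta\|\le\eta\|\tilde y\|+K$ for fixed $\eta<1$ and $K$ diverges whenever $\tilde y$ does, so one outlier breaks it.

The next bound covers every linear initial fit, including ridge regression with a penalty that does not depend on $y$.

**Proposition 2** (Linear summaries). *Let $X$ have full column rank, and let $A\in\mathbb R^{n\times d}$ depend only on $X$. Every estimator based on $(X,A^\top y)$ has risk at least $\sigma m/(2\sqrt{nd})$.*

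### 3.3 The exact exponent in fixed dimension

**Theorem 1** (Fixed dimension). *Assume (A1). Fix $p,s,m\ge1$ with $q=p-2s-2m+1\ge1$. For every $\alpha>0$ there are $c,C>0$, depending only on $p,s,m,\alpha$, such that for all large $n$, with probability at least $1-\alpha$,*
$$
c\sigma n^{-1/2+2m/q}\le R(X)\le C\sigma n^{-1/2+2m/q}.
$$
*In particular, $R(X)\to0$ in probability if and only if $2s+6m\le p$.*

A larger sample reduces the noise, but it also offers the adversary more rows with which to imitate a sparse signal. Take $p=12$ and $s=3$, the dimensions of Shin and Park's base study. The optimal risk has order $n^{-1/10}$ with one adversarial outlier, $n^{5/6}$ with two, and $n^{11/2}$ with three. With four it is infinite.

## 4 Extension to growing dimension

Additional inactive coordinates make the fitted values more informative about the outliers.

**Theorem 2** (Shifted contrasts). *There are absolute constants $c_0,c_1,C>0$ with the following property. Assume (A1), $L^2\le p$, $s\le c_0p$ and $mL\le c_0p$. With probability at least $0.99$ over $X$, Algorithm 1 has risk at most*
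$$
C\sigma\Big(\sqrt{\frac Sn}+\frac{mL}{\sqrt{np}}\Big).
$$

Our main result shows that this cannot be improved, and that the risk grows exponentially in $mL/p$ beyond this range. For $\alpha>0$, define
$$
\psi_\alpha=\sqrt{\frac Sn}+\sqrt{\frac pn}\,\big(e^{\alpha mL/p}-1\big).
$$

**Theorem 3** (Minimax risk). *Assume (A1), (A2), $L^2\le p$ and $2s+2m\le(1-\delta)p$ for some $\delta\in(0,1)$. There are $c,C>0$, depending only on $\delta$ and $\kappa$, such that with probability at least $0.9$ over $X$,*
$$
c\sigma\psi_c\le R(X)\le C\sigma\psi_C .
$$
*If also $mL\le p$, these bounds give*
$$
R(X)\asymp\sigma\Big(\sqrt{\frac{s\log(ep/s)}n}+\frac{m\log(en/p)}{\sqrt{np}}\Big).
$$

**Corollary 2** (Proportional dimension). *Assume (A1), (A2), $L^2\le p$, $2s+2m\le(1-\delta)p$ and $p\ge r_0n$, where $\delta,r_0>0$. With probability at least $0.9$,*
$$
R(X)\asymp R_{\rm full}(X)\asymp\sigma\Big(\sqrt{\frac Sn}+\frac mn\Big),
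$$
*with constants depending only on $\delta,\kappa,r_0$.*

For comparison, every regression-equivariant estimator can be broken by replacing $\lfloor(n-p)/2\rfloor+1$ responses (Rousseeuw and Leroy, 1987). Suppose that $p/n\to0.6$ and $s=o(p)$. No equivariant initial fit then withstands a contamination fraction above $20\%$. Distillation from least squares, which exploits sparsity, attains the full-data rate at every fixed fraction below $30\%$.

**Proposition 3** (Polynomial time). *There are absolute constants $c,C>0$ with the following property. Assume (A1) with $\Sigma=I$, $m\ge1$, and $S+m\log(en/m)\le cp$. With probability at least $0.99$ over $X$, iteration (3), run for at least $\log_2(p+\|\tilde y\|/\sigma)$ steps, has risk at most*
$$
C\sigma\Big(\sqrt{\frac Sn}+\frac{m\log(en/m)}{\sqrt{np}}\Big).
$$

Where both results apply, this matches Theorem 3 whenever $\log(en/m)=O(L)$, for instance when $p\le n^{0.99}$. Table 1 records the scope of the results.

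*Table 1. Scope of the guarantees. Errors are Gaussian and the design is uncontaminated throughout.*

| Result | Applies to | Main conditions | Not covered |
|---|---|---|---|
| Proposition 2 | All linear summaries | Full-rank design | Nonlinear initial fits |
| Theorem 1 | All distillation rules | (A1); fixed $p,s,m$ | Growing dimension |
| Theorem 2 | Algorithm 1 | (A1); $L^2\le p$; $s,mL\le c_0p$ | Efficient computation |
| Theorem 3 | All distillation rules | (A1), (A2); $L^2\le p$; margin $\delta$ | The constant in the exponent |
| Proposition 3 | Iteration (3) | $\Sigma=I$; $S+m\log(en/m)\le cp$ | Correlated covariates |

## 5 Conclusions and discussion

For sparse targets under Gaussian designs, the breakdown point of the initial fit does not limit that of the distilled fit. A least-squares fit retains enough information to correct about $(p-2s)/2$ responses. The correction is costly in fixed dimension, but under the conditions of Corollary 2 it costs only a constant factor.

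There are three main limitations. The estimators use the rows of $X$, so the Gram matrix alone does not suffice to compute them. The lower bounds cover every path state of penalized distillation from least squares, and its tuning with known $\sigma$, but they do not cover a rule that also reads a residual scale. Finally, the constants are not optimized, and we make no claim about numerical performance. It remains open how much a second stage can add to a nonlinear robust initial fit.

## Appendix A. Proofs

We rescale so that $\sigma=1$. Unnumbered constants may change from line to line.

### A.1 Proof of Proposition 1 and Corollary 1

*Upper bound.* The truth is feasible in (2). Hence
$$
\rho\|\check\mu-\mu\|\le\|\check\mu-\mu+U^\top(\check\theta-\theta)\|\le2\|w\|. \tag{4}
$$
By Markov's inequality, $\|w\|^2\le10p$ with probability at least $0.9$.

*Lower bound.* Take $0<h<1/\rho$. There are a unit vector $v\in\mathcal M_{2s}$ and a $2m$-sparse $\vartheta$ with $\|hv+U^\top\vartheta\|\le1$. Split $hv=\mu-\mu'$ and $\vartheta=\theta-\theta'$ into admissible parameters. The two laws in (1) have total variation distance below $0.4$. A rule with risk below $h/(2\sqrt n)$ would force this distance to be at least $0.8$. Let $h\uparrow1/\rho$. ∎

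**Lemma 1.** *Under (A1), if $q=p-2s-2m+1\ge1$, then for an absolute constant $C\ge 1$,*
$$
P(\rho\le u)\le C^p\binom n{2m}u^q,\qquad 0<u\le1 .
$$

*Proof.* Condition on $B$ and put $r=p-2m$. For a fixed unit vector $v$ and $|E|=2m$, the distance from $v$ to $V_E$ has the law of $\|(g_1,\dots,g_r)\|/\|g\|$, where $g\sim N(0,I_p)$. This ratio is independent of $\|g\|$, and $P(\|g\|^2\le2p)\ge1/2$. Since $P(\chi_r\le x)\le(ex^2/r)^{r/2}$,
$$
P\{\operatorname{dist}(v,V_E)\le2u\}\le2(8epu^2/r)^{r/2}\le2e^{4p}u^r .
$$
The unit sphere of a $2s$-dimensional subspace has a $u$-net with at most $4s(3/u)^{2s-1}$ points. Take a union bound over these points, the at most $2^p$ subspaces, and $E$. ∎

*Proof of Corollary 1.* Suppose $2s+2m>p$. Choose a subspace of $\mathcal M_{2s}$ of dimension $\min(2s,p)$, and $\min(2m,p)$ independent rows of $U$. The two dimensions sum to more than $p$, so $\rho=0$.

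Otherwise Lemma 1 gives $\rho>0$ almost surely. For any response vector $y$, apply (4) with $\mu=0$ and $w=U^\top y$. This gives $\|\check\mu\|\le2\|y\|/\rho$ after any $m$ replacements. ∎

### A.2 A transport lemma and proof of Proposition 2

For $A\in\mathbb R^{n\times d}$ of rank $d$, define
$$
D_A(x,x')=\min\{\|\theta\|_0:\ x-x'=A^\top\theta\}.
$$
This is a bounded, lower semicontinuous metric on $\mathbb R^d$, invariant under translations and dilations. Let $W_A(P,Q)$ be the minimum of $\mathbb E D_A$ over couplings of $P$ and $Q$.

We use the Kantorovich–Rubinstein theorem for lower semicontinuous metrics (Villani, 2003, Theorem 1.14). It states that $W_A(P,Q)=\sup_f\int f\,d(P-Q)$, the supremum being over measurable $f$ that are $1$-Lipschitz for $D_A$. In particular, $W_A$ satisfies the triangle inequality. By translation invariance, convolving both laws with the same law does not increase it.

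Part (a) below is a linearized Brascamp–Lieb inequality (see Courtade, 2024). We include a proof.

**Lemma 2.** *Put $G=A^\top A$.*

*(a) If $f$ is measurable and $1$-Lipschitz for $D_A$, and $g\sim N(0,I_d)$, then $\operatorname{Var}f(g)\le\operatorname{tr}(G)/\{4\lambda_{\min}(G)\}$.*

*(b) $W_A\{N(x,G),N(x',G)\}\le\frac12\sqrt d\,\|G^{-1/2}(x-x')\|$.*

*(c) Let $m\ge1$ and $\|\beta\|_0\le s$. If the two laws $N(\pm A^\top X\beta,G)$ are within $W_A$-distance $m/2$, then every estimator based on $(X,A^\top y)$ has risk at least $\|X\beta\|/\sqrt n$.*

*Proof.* (a) Let $\Pi_i$ project onto the span of the $i$th row $a_i$ of $A$. On each line parallel to $a_i$, the function $f$ has oscillation at most one. Thus
$$
\mathbb E\operatorname{Var}\{f(g)\mid(I-\Pi_i)g\}\le1/4 .
$$
Identify the Hermite polynomials of degree $j\ge1$ with symmetric $j$-tensors. Conditional expectation given $(I-\Pi_i)g$ acts on them as $(I-\Pi_i)^{\otimes j}$. Moreover,
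$$
\sum_i\|a_i\|^2\{I-(I-\Pi_i)^{\otimes j}\}
\succeq\sum_i\|a_i\|^2\,\Pi_i\otimes I^{\otimes(j-1)}
\succeq\lambda_{\min}(G)I .
$$
Summing over the Hermite expansion of $f$ gives $\lambda_{\min}(G)\operatorname{Var}f(g)\le\frac14\sum_i\|a_i\|^2$.

(b) A linear change of variables reduces the claim to $G=I$. For $x_u=x+u(x'-x)$, part (a) gives
$$
\Big|\frac{d}{du}\mathbb Ef(g+x_u)\Big|
=\big|\mathbb E\{f(g+x_u)\langle g,x'-x\rangle\}\big|
\le\tfrac12\sqrt d\,\|x'-x\|.
$$
Integrate over $u\in[0,1]$ and use duality.

(c) Couple the two clean summaries so that their distance is at most $2m$ with probability at least $3/4$. For an estimator of risk $r$, there is positive probability that this event occurs and both worst-case losses are at most $r$. The two summaries can then be made identical by changing at most $m$ responses on each side. The triangle inequality gives $2\|X\beta\|/\sqrt n\le2r$. ∎

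*Proof of Proposition 2.* We may assume $m\ge1$ and $A\ne0$. Removing dependent columns only decreases $d$, so we may also assume that $A$ has rank $d$. Choose a multiple $\beta$ of $e_1$ with $\|X\beta\|=m/(2\sqrt d)$. Since $\|G^{-1/2}A^\top\|=1$, part (b) verifies the hypothesis of part (c). ∎

### A.3 Proof of Theorem 1

Lemma 1 gives $1/\rho=O_p(n^{2m/q})$. By Proposition 1, it remains to prove $\rho=O_p(n^{-2m/q})$.

*(i) A nearly dependent set of rows.* Let $g_1,\dots,g_n$ be independent $N(0,I_{p-2s})$ vectors. In this proof put $k=2m$, and write $\operatorname{vol}(E)$ for the $|E|$-dimensional volume of the parallelepiped generated by $(g_i)_{i\in E}$. For $|E|=k$ and $0<u\le1$, define
$$
\Omega_E=\{\operatorname{vol}(E)\le u,\ \ \operatorname{vol}(E\setminus\{i\})\ge1\text{ for all }i\in E\}.
$$
On $\Omega_E$, each $g_i$ with $i\in E$ lies within $u$ of the span of the other $k-1$ vectors. That span has codimension $q$. Hence
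$$
P\{\Omega_E\mid(g_j)_{j\ne i}\}\le P(\chi_q\le u)\le u^q,\qquad i\in E. \tag{5}
$$

For a lower bound, take $E=\{1,\dots,k\}$ and write $g_k=\sum_{j<k}a_jg_j+g^\perp$, with $g^\perp$ orthogonal to $g_1,\dots,g_{k-1}$. Require that $\operatorname{vol}(E\setminus\{k\})\in[1,2]$, that all $|a_j|\ge1$, and that $\|g^\perp\|\le u/2$. These conditions imply $\Omega_E$, because orthogonal projection shows that
$$
\operatorname{vol}(E\setminus\{j\})\ge|a_j|\operatorname{vol}(E\setminus\{k\}).
$$
The first two conditions have a fixed positive probability, and given them $\|g^\perp\|\sim\chi_q$. Thus $P(\Omega_E)\ge cu^q$.

Let $Y=\sum_E1_{\Omega_E}$, so that $\mathbb EY\ge cn^ku^q$. Disjoint sets give independent events. For distinct overlapping sets $E,E'$, apply (5) with an index in $E'\setminus E$. This yields
$$
\operatorname{Var}Y\le(1+kn^{k-1}u^q)\,\mathbb EY,\qquad
P(Y=0)\le\frac{C}{n^ku^q}+\frac Cn .
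$$
When $Y>0$, some $k$-sparse combination of the $g_i$, with one coefficient equal to one, has norm at most $u$. Take $u$ to be a large multiple of $n^{-k/q}$ and normalize. We obtain a $k$-sparse unit vector $\vartheta$, depending only on the $g_i$, with
$$
\Big\|\sum_i\vartheta_ig_i\Big\|=O_p(n^{-k/q}).
$$

*(ii) Transfer to the design.* Since $B$ is upper triangular, $\mathcal M_{2s}$ contains $\mathcal D=\operatorname{span}(e_1,\dots,e_{2s})$. The angles between $\mathcal D$ and the spaces $V_E$ depend only on $U$, so we may use any representation of its law.

Apply Gram–Schmidt, starting from the last column, to a standard Gaussian matrix $\Gamma=[\Gamma_1,\Gamma_2]$. Here $\Gamma_1$ has $2s$ columns and $\Gamma_2$ has rows $g_i^\top$. This represents $U$ as $\Gamma T$, where $T$ is lower triangular and its condition number tends to one in probability.

For $x=U^\top\vartheta$, triangularity gives $\operatorname{dist}(x,\mathcal D)\le\|T\|\,\|\Gamma_2^\top\vartheta\|$. Also $\|x\|\ge\sigma_{\min}(T)\|\Gamma_1^\top\vartheta\|$, and $\|\Gamma_1^\top\vartheta\|\sim\chi_{2s}$ by independence. The smallest angle between two subspaces is symmetric in them, so
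$$
\rho\le\operatorname{dist}(x,\mathcal D)/\|x\|=O_p(n^{-2m/q}).
$$
Finally, $2m/q<1/2$ is equivalent to $2s+6m\le p$. ∎

### A.4 Proof of Theorem 2

Choose $c_1$ small, and then $c_0\le c_1^2/4$ small. The hypotheses give $p\ge1/c_0$ and $p/L\ge\sqrt p$. Hence $k\ge c_1p/(2L)$ and $m\le k/2$.

*(i) A good event.* We claim that, with joint probability at least $1-Ce^{-cp}$,
$$
\|P_Ex\|\le\|x\|/8\quad\text{for all }|E|\le k,\ x\in\mathcal M_{4s}+\mathbb Rw, \tag{6}
$$
$$
\|w\|\le2\sqrt p,\qquad \operatorname{dist}(w,\mathcal M_{2s})\ge0.6\sqrt p. \tag{7}
$$
Condition on $(B,w)$. For a fixed unit vector $x$ and $|E|=k\le p/1024$, concentration on the sphere gives $P(\|P_Ex\|>1/16)\le2e^{-cp}$. Using $1/2$-nets, we need this bound for at most $\binom nk\binom p{4s}5^{4s+1}$ pairs. Since $\log\binom nk\le kL+k\log(p/k)$, their number is at most $e^{cp/2}$ when $c_0,c_1$ are small. This proves (6). Chi-square tails and a union bound over supports prove (7).

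The event does not involve $\beta$ or $\theta$. For small $c_0$, Markov's inequality shows that its conditional probability is at least $0.95$ on a set of designs of probability at least $0.99$. We now work on this event.

*(ii) The pilot.* The true and fitted outlier supports have at most $k$ elements together. Feasibility of the truth and (6) give
$$
0.99\,\|w+\mu-b_0\|\le\tau\le\|w\|.
$$
By (7), $\sqrt p/2\le t<4\sqrt p$. Thus $t$ takes one of three deterministic values, $\|w\|\le4t$, and $\|b_0-\mu\|\le6t$. The truth is feasible in Step 4, and every feasible $b$ satisfies $\|b-\mu\|\le12t$.

*(iii) Effect of the outliers.* The definition of $\Phi$ gives $|\Phi(x+U^\top\theta)-\Phi(x)|\le\lambda m$ for every $x$. Therefore
$$
|F_v(x+U^\top\theta)-F_v(x)|\le\lambda m/(2t). \tag{8}
$$

*(iv) Effect of the signal.* Write $\Phi(x)=\|x\|^2-\Psi(x)$, where
$$
\Psi(x)=\max_E\{\|P_Ex\|^2-\lambda|E|\}.
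$$
If $\|x\|\le17t$, a maximizing set has $|E|\le k$, because $\lambda k=300t^2$.

Take $v\in\mathcal N$ and $\Delta\in\mathcal M_{2s}$ with $\|\Delta\|\le12t$. For $x'=w\pm tv$ and $x=x'+\Delta$, we have $\|x'\|\le5t$ and $\|x\|\le17t$. By (6),
$$
|\Psi(x)-\Psi(x')|\le\max_{|E|\le k}|\langle P_E\Delta,P_E(x+x')\rangle|\le\frac{22t}{64}\|\Delta\|.
$$
Consequently,
$$
|F_v(w+\Delta)-F_v(w)-\langle v,\Delta\rangle|\le\tfrac{11}{64}\|\Delta\|.
$$
Some $v\in\mathcal N$ has $\langle v,\Delta\rangle\ge\frac78\|\Delta\|$. With $Z=\max_{v\in\mathcal N}|F_v(w)|$, it follows that
$$
\max_{v\in\mathcal N}|F_v(w+\Delta)|\ge\|\Delta\|/2-Z. \tag{9}
$$

*(v) Effect of the noise.* Fix $X$ and one of the three values of $t$. The function $\Phi$ is even and satisfies $|\Phi(x)-\Phi(x')|\le\|x-x'\|(\|x\|+\|x'\|)$. Hence $F_v$ is odd, and it is $5$-Lipschitz on the ball of radius $4t$.

Extend it from that ball to a $5$-Lipschitz function on $\mathbb R^p$, and take the odd part. The resulting function agrees with $F_v$ on the ball and has Gaussian mean zero. Apply Gaussian concentration to all $3|\mathcal N|$ extensions. Since $\log(3|\mathcal N|)\le CS$, we have $Z\le C\sqrt S$ outside a further event of conditional probability $0.05$.

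*(vi) Conclusion.* Compare the criterion of Step 4 at $\hat\mu$ and at $\mu$. By (8) and (9), simultaneously for all admissible $\beta$ and $\theta$,
$$
\|\hat\mu-\mu\|\le4Z+\frac{2\lambda m}{t}
=4Z+\frac{600\,tm}{k}\le C\Big(\sqrt S+\frac{mL}{\sqrt p}\Big).\qquad∎
$$

### A.5 Proof of Theorem 3 and Corollary 2

*(i) Upper bound.* If $s\le c_0p$ and $mL\le c_0p$, use Theorem 2. Otherwise use Lemma 1, with $q\ge\delta p$ and $\log\binom n{2m}\le2mL+p$. Together with Proposition 1, it gives
$$
R(X)\le C\sqrt{p/n}\;e^{2mL/(\delta p)}
$$
with probability at least $0.99$. If $s>c_0p$ or $mL>c_0p$, then $\sqrt{p/n}\le C\psi_1$. The right-hand side is therefore at most $C\psi_{2/\delta}$.

*(ii) The uncontaminated term.* With probability at least $0.99$,
$$
R(X)\ge R_{\rm full}(X)\ge c\sqrt{S/n}. \tag{10}
$$
This is the classical argument (Raskutti, Wainwright and Yu, 2011). For bounded $S$, use the two-point argument of A.1 with $m=0$, which also applies to the full data.

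For large $S$, the sparse Varshamov–Gilbert bound gives $\lceil e^{c'S}\rceil$ unit vectors that are $s$-sparse and have mutual distances at least $1/2$. Take $c'$ small. Since $S\le n$, chi-square tails show that, with probability at least $0.99$, every pairwise difference $v$ has $\|Xv\|/\sqrt n$ within a factor two of $\|\Sigma^{1/2}v\|$. Scale the vectors by a small multiple of $\sqrt{S/(n\|\Sigma\|)}$, and apply Fano's inequality and (A2).

*(iii) Reductions for the contamination term.* Let $C_1$ and $C_3$ be large absolute constants, fixed below. If $n\le C_1p$, the second term of $\psi_1$ is $O(m/\sqrt{np})$, and Proposition 2 suffices. If $m<C_3$, that term is $O(n^{-1/2})$ because $L^2\le p$, and (10) suffices. Assume therefore that $n>C_1p$ and $m\ge C_3$.

We use only multiples of the first column as signals. Whitening by the triangular Cholesky factor of $\Sigma$ preserves the span of that column and the information in $X^\top y$. We may thus take $\Sigma=I$.

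Write $G=X^\top X$ and $W=W_X$, and let $x_i$ be the rows of $X$. For an absolute $C_2$ and large $C_1\ge e$, with probability at least $0.99$,
$$
\|G/n-I\|\le C_2\sqrt{p/n}\le1/2. \tag{11}
$$

*(iv) One step at bounded cost.* We use a second-moment version of the soft-covering idea of Wyner (1975). Set
$$
\ell=\log(n/p),\qquad b=\sqrt{\ell/5},\qquad u=b/\sqrt p,\qquad a=\sqrt{1+u^2}.
$$
Then $u^2\le1/5$. Let $\gamma=N(0,I_p)$ and $\nu_\pm=N(\pm ub\,e_1,a^2I_p)$. For either sign, define
$$
\omega_i=e^{\pm bx_{i1}-b^2/2},\qquad
\phi_i(g)=\omega_i\exp\{u\langle x_i,g\rangle-u^2\|x_i\|^2/2\}.
$$
The weight $\omega_i$ tilts the law of $x_i$ to $N(\pm be_1,I)$. Hence $\phi=\mathbb E\phi_i$ is the density of $\nu_\pm$ with respect to $\gamma$. A Gaussian integral gives
$$
\mathbb E\|\phi_i\|_{L^2(\gamma)}^2
=(1-2u^2)^{-p/2}\exp\Big\{\frac{2b^2}{1-2u^2}-b^2\Big\}
\le e^{5b^2}=\frac np .
$$
With bars denoting averages over $i$, we obtain $\mathbb E\|\bar\phi-\phi\|_{L^2(\gamma)}^2\le1/p$.

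Let $f$ be $1$-Lipschitz for $D_X$, centered so that $\int f\,d\gamma=0$. Since $f(g+ux_i)\le f(g)+1$, we have $\int f\phi_i\,d\gamma\le\omega_i$. On (11), Lemma 2(a) gives $\|f\|_{L^2(\gamma)}\le\sqrt p$. Duality and the Cauchy–Schwarz inequality now yield
$$
W(\gamma,\nu_\pm)\le K_\pm:=\bar\omega+\sqrt p\,\|\bar\phi-\phi\|_{L^2(\gamma)} .
$$
As $\mathbb EK_\pm\le2$, both (11) and $K_++K_-\le200$ hold with probability at least $0.97$. Fix such a design.

*(v) Iteration.* For integers $J\ge0$, put
$$
h_J=ub\sum_{j=0}^{J-1}a^j=(a+1)\sqrt p\,(a^J-1).
$$
By translation and dilation invariance, consecutive laws in the sequence $N(\pm h_je_1,a^{2j}I)$ are within distance $K_\pm$. It follows that $N(\mp h_Je_1,I)$ is within distance $JK_\pm$ of $N(0,a^{2J}I)$. The inflated variance is the same for both signs, so
$$
W\{N(-h_Je_1,I),N(h_Je_1,I)\}\le200J .
$$

*(vi) Return to the regression model.* Dilate both laws by $\sqrt{n/2}$ and convolve them with $N(0,G-nI/2)$, which is permitted by (11). For $\beta=h_Je_1/\sqrt{2n}$, this shows that the laws $N(\pm n\beta,G)$ are within distance $200J$. By Lemma 2(b) and (11), moving their means to $\pm G\beta$ costs in total at most
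$$
\sqrt p\,\|G^{-1/2}(G-nI)\beta\|\le C_2h_Jp/\sqrt n .
$$
For $J\le p$, we have $a^J-1\le e^{Ju^2/2}-1\le\frac{J\ell}{10p}e^{\ell/10}$. Hence
$$
h_Jp/\sqrt n\le0.3\,J\ell e^{-2\ell/5}\le J .
$$
Set $C_3=2(200+C_2)$ and $J=\lfloor m/C_3\rfloor$. The laws $N(\pm G\beta,G)$ are then within distance $m/2$. By Lemma 2(c) and (11),
$$
R(X)\ge\frac{\|X\beta\|}{\sqrt n}\ge\frac{h_J}{2\sqrt n}\ge\sqrt{\frac pn}\,(a^J-1).
$$
Finally, $J\ge m/(2C_3)$ and $\log a\ge u^2/4\ge L/(40p)$. Combined with (10), this proves the lower bound. The exceptional probabilities total at most $0.05$.

*(vii) The corollary.* If $p\ge r_0n$, then $L$ is bounded, and the upper bound is $O(\sqrt{S/n}+m/n)$. Proposition 2 with $A=I_n$ gives $R_{\rm full}(X)\ge m/(2n)$. Combine this with (10). ∎

### A.6 Proof of Proposition 3

Put $S'=m\log(en/m)$ and
$$
D=[X/\sqrt n,\ \sqrt{n/p}\,H],\qquad x=(\sqrt n\,\beta,\ \sqrt{p/n}\,\theta).
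$$
Then $\tilde y=Dx+H\xi$. Iteration (3) is blockwise hard thresholding of $x^{(j)}+D^\top(\tilde y-Dx^{(j)})$.

Let $\eta$ be the supremum of $|v^\top(D^\top D-I)v'|$ over unit vectors $v,v'$ whose first blocks are $2s$-sparse and whose second blocks are $2m$-sparse. The blocks of $D^\top D-I$ are $X^\top X/n-I$, $nH/p-I$, and $X/\sqrt p$ with its transpose. For fixed unit vectors, each of the corresponding bilinear forms exceeds $u\in(0,1]$ in magnitude with probability at most $Ce^{-cpu^2}$. This follows from chi-square, beta and Gaussian tails, respectively, with polarization for the first two. A union bound over supports and $1/4$-nets gives, with probability at least $0.99$,
$$
\eta\le C\sqrt{(S+S')/p}\le1/4 .
$$

Fix such a design. Let $N_1$ be the largest Euclidean norm of $2s$ entries in the first block of $D^\top H\xi=D^\top\xi$. Define $N_2$ likewise with $2m$ entries in the second block. Gaussian tails and a union bound show that, with conditional probability at least $0.9$,
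$$
N_1\le C\sqrt S,\qquad N_2\le C\sqrt{S'},\qquad\|H\xi\|\le C\sqrt p .
$$

If $v$ is $r$-sparse, then $\|\mathcal H_r(g)-v\|\le2\|(g-v)_E\|$, where $E$ is the union of the supports of $v$ and $\mathcal H_r(g)$. Let $\varepsilon_j=\|x^{(j)}-x\|$, and let $\varepsilon_j'$ be the error in the first block. Applying the inequality to each block gives
$$
\varepsilon_{j+1}\le2\eta\varepsilon_j+2(N_1+N_2),\qquad
\varepsilon'_{j+1}\le2\eta\varepsilon_j+2N_1 .
$$
Thus $\varepsilon_j\le2^{-j}\|x\|+4(N_1+N_2)$, and
$$
\varepsilon'_j\le2^{-j}\|x\|+4N_1+8\eta N_2
\le2^{-j}\|x\|+C\big(\sqrt S+S'/\sqrt p\big).
$$
Since $\|x\|\le2\|Dx\|\le2\|\tilde y\|+C\sqrt p$, the first term is bounded after the stated number of steps. Finally, $\|X(\hat\beta-\beta)\|\le2\varepsilon'_j$. All these bounds hold simultaneously for every admissible $\beta$ and $\theta$. ∎
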